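# Formation Tracking of Mobile Robots without a Speed Reserve: A Sharp 5/2-Variation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bioinspired formation controller of Xu et al. keeps each follower's speed command within a fixed reserve above the leader's speed. This paper determines how far that reserve can be reduced. The setting is noise-free unicycle kinematics, with offsets fixed in the inertial frame and a leader whose velocities and accelerations are bounded and whose speed is bounded away from zero. First, a causal controller is built from a countable bank of filters. It is never faster than the leader and its accelerations are bounded. It achieves formation from every initial posture whenever the leader's heading has infinite 5/2-variation, which includes every heading without a finite limit. Second, the exponent 5/2 is shown to be optimal, even for followers that know the entire route and have a reserve with finite integral. Finally, the controller can fail only when the heading is a square-integrable ripple plus a function of finite $p$-variation for all $p>2$, and no causal controller can lower this exponent 2.

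**Index Terms:** Formation control, mobile robot, velocity constraint, bioinspired neural dynamics, lower bound, $p$-variation.

## I. Introduction

A follower that starts behind its place in a formation has to recover the missing distance. The usual solution is to let it drive faster than the leader. Xu, Yan, Yang, Gadsden and Biglarbegian [1] add a bounded shunting neuron to a tracking law of Kanayama type [2]. Their speed command is at most the estimated leader speed plus a reserve $k_{1i}B_i>0$ [1, Remark 3]. The saturated designs in [3]–[5] likewise assume a speed limit strictly above the leader's speed.

In [1] the offsets are fixed in the inertial frame, so a robot in formation moves at exactly the leader's speed. The smallest conceivable reserve is therefore zero. A follower without a reserve can gain distance only by cutting corners, and the question is how much the leader must turn.

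The closest earlier results known to the author concern equal-speed pursuit by a point. Alexander, Bishop and Ghrist [6] show that heading straight at the evader succeeds unless the pursuit curve has total curvature $O(t^{1/2})$. That criterion does not cover slowly turning leaders, such as one with heading $\log(1+t)$. The law of [1] with its reserve removed can indeed fail on such a leader (Example 1).

The design below borrows an idea from martingale theory. Bruneau [7] and Vovk [8] bound the $p$-variation of a path, for $p>2$, by combining upcrossing arguments over dyadic scales. Here the heading plays the role of the price in [8], and distance saved plays the role of profit. The additional difficulty is that the saving must be realized by a nonholonomic vehicle, under a pointwise speed limit and with bounded accelerations.

The contributions, all under Assumption 1 below, are as follows.

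1. A single causal controller with zero reserve achieves formation whenever the heading has infinite 5/2-variation (Theorem 1). No persistent excitation or rate of turning is required. It can run on the distributed estimator of [1] (Corollary 1).

2. This is exactly optimal. With a reserve $b(t)$, one controller can serve all leaders whose heading has infinite $\psi$-variation if and only if $\int_0^\infty b=\infty$ or $\psi(x)=O(x^{5/2})$ as $x\to0$ (Theorem 2 and Corollary 2).

3. Up to a square-integrable ripple, the headings on which the controller fails have finite $p$-variation for all $p>2$. No causal controller with an integrable reserve achieves this for any $p<2$. None whose error is bounded uniformly over leaders achieves it for $p=2$ (Theorem 3).

Section II states the problem. Section III gives the design and its analysis. Section IV contains the lower bounds and examples, and Section V concludes.

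## II. Preliminaries and Problem Statement

### A. Variation of a Signal

A *gauge* is a continuous, strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. For a continuous real function $f$ on $[0,\infty)$, put

$$\operatorname{Var}_\psi f=\sup_{t_0<\dots<t_n}\sum_{k=1}^n\psi\big(|f(t_k)-f(t_{k-1})|\big).$$

Write $\operatorname{Var}_p$ when $\psi(x)=x^p$. For $p\ge1$, the functions of finite $p$-variation form a vector space that grows with $p$. A function without a finite limit has infinite variation for every gauge.

For $p\ge 1$, let $\mathcal S_p$ be the set of sums $f+g$ of continuous functions with $\operatorname{Var}_pf<\infty$ and $g\in L^2[0,\infty)$.

**Lemma 1.** If $g\in L^2[0,\infty)$ and $g,\dot g,\ddot g$ are bounded, then $\operatorname{Var}_{5/2}g<\infty$.

*Proof.* Put $I(T)=\int_0^T\dot g^4$. Integration by parts gives

$$I(T)=[g\dot g^3]_0^T-3\int_0^Tg\dot g^2\ddot g\le C+C\|g\|_2\,I(T)^{1/2},$$

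so $\dot g\in L^4$. The function $h(x)=|x|^{3/2}x$ satisfies $|x-y|^{5/2}\le2^{3/2}|h(x)-h(y)|$. Hölder's inequality then yields

$$\operatorname{Var}_{5/2}g\le C\int_0^\infty|g|^{3/2}|\dot g|\le C\|g\|_2^{3/2}\|\dot g\|_4<\infty.\qquad\blacksquare$$

### B. Problem Formulation

Identify the plane with $\mathbb C$ and write $\langle z,w\rangle=\operatorname{Re}(z\bar w)$. Let $z$ be the position of a follower. Let $z_r$ be its target, which is the leader's position minus a constant offset. The kinematics are

$$\dot z_r=v_re^{\mathrm i\theta_r},\quad\dot\theta_r=\omega_r,\qquad\dot z=ve^{\mathrm i\theta},\quad\dot\theta=\omega,\tag{1}$$

with headings taken as continuous real functions.

**Assumption 1.** The functions $v_r,\omega_r$ are Lipschitz and, for fixed positive constants,

$$\underline v\le v_r\le\bar v,\qquad|\omega_r|\le\bar\omega,\qquad|\dot v_r|\le\gamma_1,\qquad|\dot\omega_r|\le\gamma_2 .$$

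Such a leader is called *admissible*. This is [1, Assumption 2], with the positive speed of [1, Remark 5] bounded away from zero.

A *reserve* is a prescribed bounded Lipschitz function $b(t)\ge0$. The follower must obey

$$|\dot z(t)|\le v_r(t)+b(t).\tag{2}$$

A controller *serves* a leader if, from every initial posture, $z_r-z\to0$ and $\theta_r-\theta\to0$ modulo $2\pi$. It is *causal* if $z(t)$ is determined by the initial posture and the leader's motion on $[0,t]$.

## III. Formation Protocol Design

The protocol has two parts. A filter produces a virtual leader that cuts corners, and is therefore slower than the real one. A tracking controller then uses the speed saved as its reserve.

### A. Corner-Cutting Filter Design

A prime denotes differentiation with respect to the leader's arc length $s$, so that $d/dt=v_r\,d/ds$. Fix an odd $C^2$ dead-zone function $D$ with $D=0$ on $[0,1]$, $0\le D(x)\le x$ on $[1,2]$, and $D(x)=x$ for $x\ge2$. For $j\ge1$, put

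$$\eta_j=2^{-j-1},\qquad m_j=\frac1{2j(j+1)},\qquad\text{so that }\ \eta_j\le\tfrac14,\quad 2\sum_j m_j=1 .$$

Each level $j$ has a lag cell $\alpha_j$ and a dead-zone cell $\beta_j$, both starting at $\theta_r(0)$:

$$\begin{aligned}\alpha_j'&=\eta_j\sigma_j,&\sigma_j&=\sin(\theta_r-\alpha_j),\\ \beta_j'&=\eta_j^2D(\mu_j/\eta_j),&\mu_j&=\sin(\theta_r-\beta_j).\end{aligned}\tag{3}$$

The cells $\beta_j$ are smoothed versions of the play operator of hysteresis theory [9]. They register a turn however slowly it is made. Define

$$G=\sum_jm_j(\sigma_j\alpha_j'+\mu_j\beta_j'),\qquad\Gamma=\int_0^sG,\qquad\rho=(1+\Gamma)^{-1/2},$$

$$Z=\sum_jm_j(e^{\mathrm i\alpha_j}+e^{\mathrm i\beta_j}),\qquad z_c=z_r-\rho Z,\qquad w=e^{\mathrm i\theta_r}-(\rho Z)' .\tag{4}$$

The virtual leader $z_c$ has velocity $v_rw$. Its speed, heading and turn rate, and the speed released to the tracking controller, are

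$$v_c=v_r|w|,\quad\theta_c=\theta_r+\operatorname{Arg}(we^{-\mathrm i\theta_r}),\quad\omega_c=v_r\operatorname{Im}(w'/w),\quad\varepsilon=v_r\rho G/5 .$$

All four are computed from the filter state and the current values of $\theta_r,v_r,\omega_r$.

**Lemma 2.** For every admissible leader,

$$v_c\ge\tfrac58v_r,\qquad v_c+\varepsilon\le v_r,\qquad|z_c-z_r|\le\rho,\qquad|\theta_c-\theta_r|\le\rho,$$

$$\int_0^t\varepsilon\,dt=\tfrac25\big(\sqrt{1+\Gamma}-1\big).\tag{5}$$

Moreover, $v_c,\omega_c,\varepsilon$ are bounded and Lipschitz, with constants depending only on those in Assumption 1.

*Proof.* By (3), $\alpha_j'^2\le\sigma_j\alpha_j'/4$ and $\beta_j'^2\le\mu_j\beta_j'/4$, and $0\le G\le1/4$. Differentiating $Z$ and using the Cauchy–Schwarz inequality gives

$$|Z|\le1,\qquad\langle Z',e^{\mathrm i\theta_r}\rangle=G,\qquad|Z'|^2\le G/4 .$$

Also $|\rho'|=\rho^3G/2\le\rho G/2\le\rho\sqrt G/4$. Therefore

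$$\langle(\rho Z)',e^{\mathrm i\theta_r}\rangle\ge\tfrac12\rho G,\qquad|(\rho Z)'|\le\tfrac34\rho\sqrt G\le\tfrac38\rho .$$

Since $\rho\le1$, it follows that

$$|w|^2\le1-\rho G+\tfrac9{16}\rho^2G\le1-\tfrac7{16}\rho G ,$$

and hence $|w|\le1-\rho G/5$. Together with $|w-e^{\mathrm i\theta_r}|\le3\rho/8$, this proves the four inequalities. Identity (5) follows from $\varepsilon\,dt=\frac15(1+\Gamma)^{-1/2}d\Gamma$.

For regularity, regard the right-hand sides of (3) as the functions $\eta_j\sin\chi$ and $\eta_j^2D(\eta_j^{-1}\sin\chi)$ of an angle difference $\chi$. These functions and their first two derivatives are bounded uniformly in $j$. By Assumption 1, $\theta_r'=\omega_r/v_r$ is bounded and Lipschitz. Thus the first three derivatives of all cells are uniformly bounded, and the series may be differentiated termwise. Consequently $G,G',G'',w,w',w''$ are bounded. Since $|w|\ge5/8$, the last claim follows. $\blacksquare$

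### B. Bioinspired Tracking Controller Design

Define the errors

$$\tilde x+\mathrm i\tilde y=e^{-\mathrm i\theta}(z_c-z),\qquad\tilde\theta=\theta_c-\theta,\qquad R=\sqrt{1+|z_c-z|^2},$$

choosing the branch of $\theta$ so that $|\tilde\theta(0)|\le\pi$. With the start-up ramp $r(t)=\min\{t,1\}$, the control law is

$$\begin{aligned}v&=r\,(v_c\cos\tilde\theta+\varepsilon V),\\ \omega&=r\Big(\omega_c+v_c\frac{\tilde y}R\frac{\sin\tilde\theta}{\tilde\theta}+\tilde\theta\Big),\\ \dot V&=\varepsilon\Big[-\Big(1+\frac{|\tilde x|}R\Big)V+\frac{\tilde x}R\Big],\qquad V(0)=0 .\end{aligned}\tag{6}$$

The neuron is that of [1], run at the variable rate $\varepsilon$. Normalized errors and the factor $\sin\tilde\theta/\tilde\theta$ are standard devices; see [3].

**Lemma 3.** Suppose that $\dot z_c=v_ce^{\mathrm i\theta_c}+\Omega$ and $\dot\theta_c=\omega_c$. Let $v_c,\omega_c,\varepsilon$ be bounded and Lipschitz, with $\inf v_c>0$ and $\varepsilon\ge0$, and let $\Omega$ be bounded and integrable. Then:

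(a) $|v|\le v_c+\varepsilon$, the commands $v,\omega$ are bounded and Lipschitz, and $|z_c-z|\le|z_c(0)-z(0)|+C$. The constants depend only on the assumed bounds.

(b) If $\int_0^\infty\varepsilon=\infty$, then $z_c-z\to0$ and $\tilde\theta\to0$.

*Proof.* The interval $[-1,1]$ is invariant for $V$, so $|v|\le v_c+\varepsilon$ and $|\dot V|\le3\varepsilon$. The inequality

$$\tfrac d{dt}|\tilde\theta|\le|\omega_c|+v_c-r|\tilde\theta|$$

bounds $\tilde\theta$, and hence $\omega$. The map $\zeta\mapsto\zeta/\sqrt{1+|\zeta|^2}$ is 1-Lipschitz, so the derivative of $(\tilde x+\mathrm i\tilde y)/R$ is bounded by $|\omega|+|\dot z_c-\dot z|$. Thus $v$, $\omega$ and $\dot{\tilde\theta}$ are Lipschitz.

For $t\ge1$, (6) gives

$$\dot R\le-\varepsilon V\frac{\tilde x}R+v_c\frac{\tilde y}R\sin\tilde\theta+|\Omega|,\qquad\dot{\tilde\theta}=-v_c\frac{\tilde y}R\frac{\sin\tilde\theta}{\tilde\theta}-\tilde\theta .\tag{7}$$

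The function $W=R+(V^2+\tilde\theta^2)/2$ therefore satisfies

$$\dot W\le-\varepsilon V^2-\tilde\theta^2+|\Omega| .$$

The position error changes by a bounded amount on $[0,1]$, so this completes (a). It also shows that $W$ converges and that $\varepsilon V^2$ and $\tilde\theta^2$ are integrable.

Barbalat's lemma, applied twice, gives $\tilde\theta\to0$ and $\dot{\tilde\theta}\to0$. Then (7) gives $\tilde y\to0$. Since $|\frac d{dt}V^3|\le9\varepsilon V^2$, the signal $V$ converges. If $\int\varepsilon=\infty$, its limit is zero. Hence $R$ converges, and so the continuous function $\tilde x$ converges. If its limit were nonzero, then $\dot V=\varepsilon(c+o(1))$ with $c\ne0$, contradicting $|V|\le1$. $\blacksquare$

### C. Stability Analysis

**Theorem 1.** The causal controller (3)–(6) has the following properties for every admissible leader.

(a) It obeys $|v|\le v_r$. The commands $v,\omega$ start at zero and are bounded and Lipschitz, and $|z_r-z|\le|z_r(0)-z(0)|+C$. The constants depend only on those in Assumption 1.

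(b) Either it serves the leader, or else

$$\operatorname{Var}_{5/2}\theta_r<\infty\qquad\text{and}\qquad\theta_r\in\mathcal S_p\ \text{ for all }p>2 .$$

These conclusions persist if a bounded integrable term $\Omega$ is added to $\dot z_r$, with constants that also depend on $\Omega$.

*Proof.* A term $\Omega$ does not affect the cells and passes unchanged into $\dot z_c$. Part (a) follows from Lemmas 2 and 3.

If $\Gamma\to\infty$, then $\rho\to0$ and $\int\varepsilon=\infty$, so the same lemmas show that the leader is served. Suppose instead that $\Gamma$ has a finite limit $\Gamma_\infty$.

*Step 1: Every swing of $\alpha_1$ increases $\Gamma$.* Let $\Delta$ denote the increment over an interval $I$ of arc length. We claim that, for every $J\ge2$,

$$\Delta\Gamma\le\frac{\eta_J^2}{24J^4}\quad\Longrightarrow\quad|\Delta\alpha_1|\le26\eta_J .\tag{8}$$

We use the following fact about a $C^1$ function $h$ and a number $0<\delta\le1/2$:

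$$\int_{I\cap\{|\sin h|>\delta\}}|h'|\le\delta\quad\Longrightarrow\quad|\Delta h|\le5\delta .\tag{9}$$

Indeed, otherwise $h$ sweeps an interval of length $5\delta<\pi$. The set $\{|\sin|\le\delta\}$ occupies at most $2\arcsin\delta\le\pi\delta$ of that interval, which leaves more than $\delta$.

Assume the hypothesis of (8), and put $\eta=\eta_J$ and $Q=\Delta\Gamma/m_J$. Then $Q\le\eta^2/(6J^2)$, and

$$\int_I(\eta_j\sigma_j^2+\mu_j\beta_j')\le Q\qquad(j\le J).$$

Decompose

$$\alpha_1=\sum_{j<J}(\alpha_j-\alpha_{j+1})+(\alpha_J-\beta_J)+\beta_J .$$

For $h=\alpha_j-\alpha_{j+1}$, take $\delta=\eta/J$ and $S=|\sigma_j|+|\sigma_{j+1}|$. Then $|\sin h|\le S$ and $|h'|\le\eta_jS$. The integral in (9) is at most

$$\frac1\delta\int_I\eta_jS^2\le\frac{6Q}\delta\le\delta .$$

These terms therefore contribute at most $5\eta$ to $|\Delta\alpha_1|$ in total.

For $h=\alpha_J-\beta_J$, take $\delta=4\eta\le1/2$ and $S=\max\{|\sigma_J|,|\mu_J|\}$. Where $|\sin h|>\delta$, we have $S>2\eta$. Since $\beta_J'=\eta\mu_J$ whenever $|\mu_J|\ge2\eta$, at those points

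$$|h'|\le2\eta S\le S^2\le(\eta\sigma_J^2+\mu_J\beta_J')/\eta .$$

The integral in (9) is at most $Q/\eta\le\delta$, so this term contributes at most $20\eta$.

Finally, $\beta_J$ moves only when $|\mu_J|>\eta$, so $|\Delta\beta_J|\le Q/\eta\le\eta$. Adding the three bounds proves (8).

*Step 2: The heading has the stated structure.* By (8), at most $24J^4\eta_J^{-2}\Gamma_\infty$ nonoverlapping intervals can satisfy $|\Delta\alpha_1|>26\eta_J$. The case $J=2$ shows that $\alpha_1$ is bounded. Sorting the increments of any partition by dyadic size gives, for $p>2$,

$$\operatorname{Var}_p\alpha_1\le C\,\Gamma_\infty\Big((2\sup|\alpha_1|)^p+\sum_{J\ge3}J^4\eta_J^{-2}(52\eta_J)^p\Big)<\infty .$$

Next, $m_1\eta_1\int\sigma_1^2\,ds\le\Gamma_\infty$ and $\sigma_1$ is Lipschitz, so $\sigma_1\to0$. Hence $\theta_r-\alpha_1\to k\pi$ for some integer $k$. The function $g=\theta_r-\alpha_1-k\pi$ is eventually at most $2|\sigma_1|$ in absolute value. It is thus square integrable in $s$, and equivalently in $t$. This proves that $\theta_r\in\mathcal S_p$ for all $p>2$.

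By Assumption 1 and (3), $g,\dot g,\ddot g$ are bounded. Lemma 1 gives $\operatorname{Var}_{5/2}g<\infty$, and hence $\operatorname{Var}_{5/2}\theta_r<\infty$. $\blacksquare$

**Remark 1.** The proof also applies if only the levels $j\le J$ are kept, for a fixed $J\ge2$. It then gives (8) at that value of $J$. The resulting finite-dimensional controller serves every admissible leader whose heading is unbounded or satisfies $\limsup\theta_r-\liminf\theta_r>26\eta_J$.

### D. Distributed Implementation

Suppose that the followers form a connected undirected graph and that at least one receives the leader's state. The Laplacian plus the diagonal matrix of leader links is then a positive definite matrix $H$.

In the estimator of [1], follower $i$ updates its estimate of $v_r$ by

$$\dot{\hat v}_i=-k_{ai}\operatorname{sgn}(e_i)-k_{bi}e_i,\qquad e=H(\hat v-v_r\mathbf 1),$$

in the Filippov sense, and estimates $\omega_r$ in the same way. Its posture estimate follows the leader's kinematics, evaluated at the estimates, with linear consensus corrections. Start the velocity estimates at zero. Take all gains positive, with the sign gains larger than $\gamma_1$ and $\gamma_2$, respectively.

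**Corollary 1.** There is a time $t_0$, depending only on $H$, the gains and Assumption 1, with the following property. Let each follower rest until $t_0$ and then apply (3)–(6) to its own estimates. Then $|v_i(t)|\le v_r(t)$ for all $t$. Formation is achieved from all initial postures if $\operatorname{Var}_{5/2}\theta_r=\infty$, or if $\theta_r\notin\mathcal S_p$ for some $p>2$.

*Proof.* The function $E=e^TH^{-1}e/2$ satisfies

$$\dot E\le-(\min_ik_{ai}-\gamma_1)\|e\|_1\le-c\sqrt E .$$

The same holds for the angular velocity. Both estimates are therefore exact after a time $t_0$ of the stated kind, as in [10].

After $t_0$, the heading errors solve the stable linear system $\dot\zeta=-K_\theta H\zeta$, where $K_\theta$ is the diagonal matrix of heading gains. They and their derivatives decay exponentially. The position errors solve stable linear systems with exponentially decaying inputs.

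Each estimated target thus obeys $\dot{\hat z}_i=v_re^{\mathrm i\hat\theta_i}+\Omega_i$, with $\Omega_i$ exponentially decaying. The rate $\dot{\hat\theta}_i$ is locally available, bounded and Lipschitz. Since $\hat\theta_i-\theta_r$ has finite total variation, $\hat\theta_i$ inherits the hypothesis on $\theta_r$. Apply Theorem 1 with enlarged $\bar\omega$ and $\gamma_2$. $\blacksquare$

## IV. Lower Bounds and Examples

The lower bounds apply to every locally Lipschitz follower path obeying (2), with no restriction on steering or acceleration. The leaders have constant speed $\bar v$ and start at $z_r(0)=0$ with heading zero. The follower starts at $z(0)=-L$. Write $e=z_r-z$. For every fixed angle $\vartheta$, (2) implies

$$\frac d{dt}\langle e,e^{\mathrm i\vartheta}\rangle\ge\bar v\cos(\theta_r-\vartheta)-\bar v-b\ge-\frac{\bar v}2(\theta_r-\vartheta)^2-b .\tag{10}$$

### A. The Exponent 5/2 Is Optimal

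**Theorem 2.** Suppose that $\int_0^\infty b<\infty$ and that the gauge $\psi$ is not $O(x^{5/2})$ as $x\to0$. Then there are an admissible leader with $\operatorname{Var}_\psi\theta_r=\infty$ and a constant $C$ such that every follower obeying (2) has $|e(t)|\ge L-C$ for all $t$. The follower may know the entire route in advance.

*Proof.* Choose $0<a_k\le2^{-k}$ with $\psi(a_k)\ge2^ka_k^{5/2}$, and put $n_k=\lceil2^{-k}a_k^{-5/2}\rceil$. Then

$$2^{-k}\le n_ka_k^{5/2}\le2^{1-k}.$$

Choose $M$ with $\pi/M\le\bar\omega$ and $2\pi^2/M^2\le\gamma_2$. For $k=1,2,\dots$, let the heading perform $n_k$ bumps

$$a_k\sin^2\frac{\pi\tau}{M\sqrt{a_k}},\qquad0\le\tau\le M\sqrt{a_k},$$

each followed by one time unit at heading zero. This leader is admissible, and

$$\operatorname{Var}_\psi\theta_r\ge\sum_kn_k\psi(a_k)=\infty,\qquad\int_0^\infty\theta_r^2\le M\sum_kn_ka_k^{5/2}\le2M .$$

Integrating (10) with $\vartheta=0$ gives $\operatorname{Re}e(t)\ge L-\bar vM-\int_0^\infty b$. $\blacksquare$

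**Corollary 2.** Let $b$ be a reserve and $\psi$ a gauge. There is a controller obeying (2) that serves every admissible leader with $\operatorname{Var}_\psi\theta_r=\infty$ if and only if

$$\int_0^\infty b=\infty\qquad\text{or}\qquad\psi(x)=O(x^{5/2})\ \text{ as }x\to0 .$$

When it exists, the controller can be chosen causal, with bounded Lipschitz commands.

*Proof.* Necessity is Theorem 2. If $\int b=\infty$, apply Lemma 3 with $z_c=z_r$ and $\varepsilon=b$. If $\psi(x)=O(x^{5/2})$, then a function of finite 5/2-variation, being bounded, has finite $\psi$-variation. Theorem 1 then applies. $\blacksquare$

### B. The Exponent 2 Is Optimal for Causal Controllers

The leader in Theorem 2 escapes because its turns are brief. A different obstruction remains even when turns are separated by very long straight sections: a causal follower does not know the direction of the next turn.

**Theorem 3.** Suppose that $\int_0^\infty b<\infty$, and consider any causal controller obeying (2).

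(a) It fails to serve some admissible leader whose heading lies in no $\mathcal S_p$ with $p<2$.

(b) Suppose that, for each initial posture, its position error is bounded uniformly over time and over admissible leaders. Then it fails to serve some admissible leader with $\theta_r\notin\mathcal S_2$.

In both cases the leader can be chosen to make turns of unit duration, separated by straight sections of any prescribed durations $T_k\ge k^4$.

*Proof.* Put $a_*=\min\{1,\,2\bar\omega/\pi,\,2\gamma_2/\pi^2\}$. Let $0<a_k\le a_*$ satisfy $\sum a_k^2<\infty$, and let $\xi_k=\pm1$. Set

$$t_1=0,\quad t_{k+1}=t_k+1+T_k,\qquad\vartheta_0=0,\quad\vartheta_k=\vartheta_{k-1}+\xi_ka_k .$$

On $[t_k,t_k+1]$ let

$$\theta_r(t)=\vartheta_{k-1}+\xi_ka_k\sin^2\frac{\pi(t-t_k)}2,$$

and keep $\theta_r=\vartheta_k$ until $t_{k+1}$. Every such leader is admissible.

*Step 1: The class $\mathcal S_p$.* Suppose that $\theta_r=f+g\in\mathcal S_p$. The $k$th straight section contains a time at which $|g|\le\|g\|_2/k^2$. Thus $(\vartheta_k)$ differs from a sequence of values of $f$ by an absolutely summable sequence. Hence $(\vartheta_k)$ has finite $p$-variation.

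*Step 2: The remaining gap.* Define

$$X_k=\langle e(t_{k+1}),e^{\mathrm i\vartheta_k}\rangle,\qquad Y_k=\langle e(t_{k+1}),\mathrm ie^{\mathrm i\vartheta_k}\rangle .$$

Then $X_0=L$, and by causality $X_k,Y_k$ depend only on $\xi_1,\dots,\xi_k$. Integrating (10) over $[t_k,t_{k+1}]$ with $\vartheta=\vartheta_k$ gives

$$X_k\ge X_{k-1}\cos a_k+\xi_kY_{k-1}\sin a_k-d_k,\qquad d_k=\frac{\bar va_k^2}2+\int_{t_k}^{t_{k+1}}b .\tag{11}$$

Since $\prod\cos a_k>0$ and $\sum d_k<\infty$, we can fix $L$ so large that

$$c:=L\prod_k\cos a_k-\sum_kd_k>0 .$$

*Step 3: Part (a).* Take $a_k=a_*/(\sqrt k\,\log(k+2))$. Choose the signs successively so that $\xi_kY_{k-1}\ge0$. Then (11) gives $X_k\ge c$ for all $k$, so the leader is not served. For every $p<2$ we have $\sum a_k^p=\infty$, and Step 1 gives $\theta_r\notin\mathcal S_p$.

*Step 4: Part (b).* Let the signs be independent and uniform. By Lévy's theorem [11], Brownian motion almost surely has infinite 2-variation on $[0,1]$. Approximate the supremum on a finite grid and apply the multivariate central limit theorem. This shows that for each $l\ge1$ there is an $n_l$ such that the random walk with $n_l$ steps $\pm n_l^{-1/2}$ has 2-variation above $4^l/a_*^2$ with probability at least $1/2$.

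Let $(a_k)$ consist of consecutive blocks, the $l$th containing $n_l$ copies of $a_*2^{-l}n_l^{-1/2}$. Then $\sum a_k^2<\infty$. Each block independently contributes at least 1 to the 2-variation of $(\vartheta_k)$ with probability at least $1/2$. By the Borel–Cantelli lemma and Step 1, $\theta_r\notin\mathcal S_2$ almost surely.

Since $\xi_k$ is independent of $Y_{k-1}$, taking expectations in (11) gives $\mathbb EX_k\ge c$. If all leaders with $\theta_r\notin\mathcal S_2$ were served, then $X_k\to0$ almost surely. The uniform error bound would then give $\mathbb EX_k\to0$, a contradiction. $\blacksquare$

**Remark 2.** The controller of Theorem 1 satisfies the hypothesis of part (b). Among causal controllers with such an error bound, the range $p>2$ in Theorem 1 is therefore exactly optimal.

### C. Examples

**Example 1 (the filter cannot simply be omitted).** Take $v_r\equiv1$ and $\theta_r=\delta\log(1+t)$ with $\delta>0$ small. Theorem 1 shows that this leader is served.

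Now consider the law of [1] with exact estimates and $k_{1i}=0$:

$$v=\cos\tilde\theta,\qquad\omega=\omega_r+k_2\tilde y+k_3\sin\tilde\theta,\qquad k_2,k_3>0,$$

where the errors are measured from $z_r$. They obey

$$\dot{\tilde x}=\omega\tilde y,\qquad\dot{\tilde y}=-\omega\tilde x+\sin\tilde\theta,\qquad\dot{\tilde\theta}=-k_2\tilde y-k_3\sin\tilde\theta .$$

At $(\tilde x,\tilde y,\tilde\theta)=(1,0,0)$, the linearization in $\zeta=(\tilde y,\tilde\theta)$ has trace $-k_2-k_3$ and determinant $k_2$. Near this point, some positive definite quadratic form $P(\zeta)$ therefore satisfies

$$\dot P\le-c|\zeta|^2+C\omega_r^2,\qquad\text{while}\qquad|\dot{\tilde x}|\le C(|\zeta|^2+\omega_r^2).$$

Starting there, $P+|\tilde x-1|\le C\int\omega_r^2=C\delta^2$ as long as the solution stays nearby. For small $\delta$ it never leaves, and formation is not achieved.

**Example 2 (a decaying weave).** Take $v_r\equiv1$ and $\theta_r=(1+t)^{-a}\sin t$ with $a\ge0$. With zero reserve, this leader can be served if and only if $a\le1/2$.

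For $a>1/2$, the heading is square integrable and (10) excludes every controller. For $a\le1/2$, suppose that $\Gamma$ stayed bounded. Step 2 of the proof of Theorem 1 would put both $g$ and $\dot\alpha_1$ in $L^2$. Then $\theta_r(\cdot+\pi)-\theta_r$ would be in $L^2$, which is false. Hence $\Gamma\to\infty$, and (3)–(6) serves the leader.

## V. Conclusion

For admissible leaders, the speed reserve in [1] can be removed completely whenever the heading has infinite 5/2-variation, and no gauge that is not $O(x^{5/2})$ gives such a guarantee. Two obstructions account for the possible failures. A square-integrable ripple offers too little distance to any follower. Unpredictable turns with summable squares cannot be exploited reliably by a causal follower.

The results concern exact continuous-time kinematics. They give no convergence rate, allow the follower's turn rate to exceed the leader's, and do not address collisions. It remains open whether one finite-dimensional controller with Lipschitz commands attains Corollary 2, and whether the error bound in Theorem 3(b) can be dropped.
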